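# ON THE GENERIC CONVERGENCE OF THE DERIVATIVES OF SUPERLINEAR SEMIALGEBRAIC ITERATIONS AND OF INTERIOR-POINT ALGORITHMS BASED ON THE ALIZADEH–HAEBERLY–OVERTON SEARCH DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether differentiating the iterates of an algorithm with respect to $m$ problem parameters yields the derivatives of the solution. For every semialgebraic iteration, outside a parameter set of Hausdorff dimension at most $m-1$, superlinear convergence of the iterates is shown to imply superlinear convergence of their derivatives of all orders, with no loss of R-order. No continuity, contraction, or nonsingularity is assumed. We then consider semialgebraic families of monotone semidefinite linear complementarity problems which admit solutions of uniformly bounded size and may be degenerate at every parameter. Under strict complementarity, and outside an exceptional set of the same kind, the Kojima–Shida–Shindoh algorithm as modified by Lu and Monteiro, with semialgebraic step rules, gives R-quadratically convergent derivatives of every uniquely determined component of the solution. Without strict complementarity or uniqueness, all derivatives of the iterates of a short-step algorithm converge R-linearly, outside an algebraic hypersurface, to those of an analytic selection of solutions. Examples show that exceptional parameters occur and that no linear rate suffices in the general theorem.

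**Key words.** semidefinite linear complementarity problem, interior-point algorithm, automatic differentiation, degeneracy, local quadratic convergence, semialgebraic function

**AMS subject classifications.** 90C22, 90C31, 90C51, 65D25, 14P10

## 1. Introduction.

We write $\mathcal S$ for the space of real symmetric $n\times n$ matrices, $\mathcal S_+$ for its positive semidefinite cone, and $X\bullet Y=\mathrm{tr}(X^TY)$. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is.

Let $\mathcal P\subset\mathbb R^m$ be an open semialgebraic set of parameters. For $p\in\mathcal P$, put

$$\mathcal F(p)=\{Z=(X,Y)\in\mathcal S\times\mathcal S:\ \mathcal A(p)Z=b(p)\},$$

where $\mathcal A(p)$ is a linear map onto $\mathbb R^{n(n+1)/2}$, and $\mathcal A$ and $b$ depend semialgebraically on $p$. We assume monotonicity, that is, $U\bullet V\ge0$ whenever $\mathcal A(p)(U,V)=0$. The semidefinite linear complementarity problem (SDLCP) asks for an element of

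$$\mathrm{Sol}(p)=\{(X,Y)\in\mathcal F(p):\ X\succeq0,\ Y\succeq0,\ X\bullet Y=0\}.\tag{1.1}$$

This set is closed and convex. Strict complementarity holds at $p$ if it contains a pair with $X+Y\succ0$.

Kojima, Shida, and Shindoh [15] introduced a predictor-corrector algorithm for (1.1) that uses the Alizadeh–Haeberly–Overton (AHO) direction [3]. Lu and Monteiro [17] found an error in its local analysis, and proved that a modified algorithm converges quadratically under strict complementarity alone. Degeneracy therefore does not prevent fast computation of a solution. Sensitivity analysis, and the training of models that contain an optimization problem, also require derivatives of the solution. It is natural to ask whether the algorithm computes these as well.

The existing general theory does not apply. Gilbert [10] proved convergence of derivatives for smooth iterations whose Jacobian has spectral radius below one at the limit. Griewank et al. [12] treated Newton-like and secant methods at a nonsingular root. The closest results that we know are those of Bolte, Pauwels, and Vaiter. They obtained almost everywhere convergence of first derivatives for nonsmooth contractive iterations [6], and analyzed differentiation of only the last step of a smooth superlinear method [7]. Implicit differentiation of cone programs [1] also rests on a nonsingularity assumption. At a degenerate solution of (1.1), however, the Newton system becomes singular, and a step-length rule need not even be continuous. Nondegeneracy is generic among all semidefinite programs [2], but it can fail throughout a structured family, for instance when an active constraint is repeated.

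More is known about the exact central path. Sturm and Zhang [22] proved convergence of its right-hand-side sensitivities under the Slater and strict complementarity conditions. Schechtman [21] described the limits of the gradients of a definable family of functions. Puiseux expansions of central and weighted paths are studied in [4, 18]. The iterates of an algorithm do not in general form a definable family, because their algebraic degree grows with the iteration count.

We prove three results, all in exact arithmetic.

1. For any semialgebraic iteration, outside a parameter set of Hausdorff dimension at most $m-1$, every derivative of the $k$th increment is bounded by the increment itself times a factor that is geometric in $k$. Superlinear convergence therefore passes to all derivatives (Theorems 2.4 and 2.5).
2. Suppose that the problems (1.1) admit solutions of uniformly bounded size. Outside such an exceptional set, wherever strict complementarity holds, the algorithm of [17] with semialgebraic step rules gives R-quadratically convergent derivatives of the uniquely determined components of the solution. The step lengths are differentiated too (Theorem 3.3).
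3. Under the same size assumption alone, all derivatives of the iterates of a short-step AHO algorithm converge outside an algebraic hypersurface (Theorem 4.5).

The first result holds because the degree grows only exponentially in $k$, while a superlinear error decays faster than every exponential. Deducing smoothness from fast approximation by functions of controlled degree is an idea that goes back to Gonchar [11] for rational functions; see Yomdin [23] for semialgebraic approximation. We are not aware of an earlier use of it for the derivatives of algorithms.

Section 2 treats general iterations. Sections 3 and 4 treat the predictor-corrector and short-step algorithms, respectively. Section 5 gives examples that delimit the results.

**1.1. Notation.** Vectors, matrices, and pairs of matrices, real or complex, carry the Euclidean (Frobenius) norm $\|\cdot\|$. Linear operators between these spaces carry the induced norm. We put $H(M)=(M+M^T)/2$. The open polydisc in $\mathbb C^m$ with center $p$ and radius $\rho$ is $B(p,\rho)$. A function of real parameters *extends to* $B(p,\rho)$ if it agrees at the real points of $B(p,\rho)$ with a holomorphic function on that polydisc. The symbol $\partial^\alpha$ denotes a partial derivative in $p$.

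A sequence with errors $\epsilon_k$ converges *R-superlinearly* if $\epsilon_k^{1/k}\to0$. It has *R-order at least* $\kappa>1$ if, for every $\lambda\in(1,\kappa)$, we have $\epsilon_k\le\exp(-\lambda^k)$ for all large $k$.

## 2. Derivatives of semialgebraic iterations.

In this section, we bound the derivatives of the quantities computed by an iteration in terms of their values. Nothing here is specific to (1.1).

A *semialgebraic iteration* is a recursion

$$z_{k+1}(p)=\Phi(p,z_k(p)),\qquad p\in\mathbb R^m,$$

where $z_0:\mathbb R^m\to\mathbb R^N$ and $\Phi:\mathbb R^{m+N}\to\mathbb R^N$ are semialgebraic and possibly discontinuous. An *output* is a sequence $e_k(p)=e(p,z_k(p))$ with $e$ semialgebraic. Maps defined only on a semialgebraic subset are extended by zero. The *format* of an output consists of the dimensions involved and the number and degrees of the polynomials that describe the graphs of the coordinates of $z_0$, $\Phi$, and $e$. It does not include their coefficients.

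By the Tarski–Seidenberg theorem [5], a step may solve linear systems, take roots, branch, or perform an exact line search on a semialgebraic function. The state may also store a fixed number of earlier iterates.

We need three lemmas. The first is an algebraic version of the classical growth bound for multivalent functions without zeros [13]. Its proof uses Schottky's theorem [9, Chapter XII]: there is an absolute constant $C_0\ge1$ such that $|f(t)|\le C_0$ for $|t|\le1/2$ whenever $f$ is holomorphic in the unit disc, omits $0$ and $1$, and satisfies $|f(0)|\le1$.

LEMMA 2.1. *There is an absolute constant $c\in(0,1)$ with the following property. For every nonzero polynomial $Q(p,u)$ on $\mathbb C^m\times\mathbb C$ of degree at most $D$, where $D\ge1$, there is a nonzero polynomial $R(p)$ of degree at most $4D^2$ such that, if $R$ has no zero in $B(p,\rho)$ and $g$ is a holomorphic germ at $p$ with $Q(\cdot,g)=0$, then*

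(i) *$g$ continues holomorphically to $B(p,\rho)$, where it vanishes identically or nowhere;*

(ii) *$|g|\le2|g(p)|$ on $B(p,c\rho/D)$.*

*Proof.* Consider the distinct irreducible factors $F$ of $Q$ that involve $u$, as polynomials in $u$. For each one, take its leading coefficient, the resultant of $F$ and $\partial F/\partial u$, and, unless $F$ is a multiple of $u$, its constant coefficient. These are nonzero polynomials in $p$ whose degrees sum to at most $4(\deg F)^2$. Let $R$ be the product of all of them.

The germ $g$ is a root of one such factor $F$. The roots of $F$ are simple over $B(p,\rho)$. Since the polydisc is simply connected, they form holomorphic functions with pairwise distinct values. They have no zeros unless $F$ is a multiple of $u$. This proves (i).

For (ii), we may assume that $g$ has no zeros. Fix $v\in\mathbb C^m$ with $\|v\|_\infty=1$, and set $f(t)=g(p+t\rho v)/g(p)$ for $|t|<1$. Every solution of $f(t)=-1$ is a zero of the polynomial $t\mapsto F(p+t\rho v,-g(p))$. If this polynomial is identically zero, then the constant $-g(p)$ is a root of $F$ along the disc. That root differs from $g$ at $t=0$, and hence everywhere. In either case, $f(t)=-1$ has at most $D$ solutions.

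Let $\phi=f^{1/(D+1)}$ with $\phi(0)=1$. Then $\phi$ omits one of the $D+1$ numbers $\xi$ with $\xi^{D+1}=-1$. Schottky's theorem for $\phi/\xi$ and the Schwarz lemma give $|\phi(t)-1|\le2(C_0+1)|t|$ for $|t|\le1/2$. For these $t$,

$$|f(t)|\le\exp\big(4(C_0+1)D|t|\big).$$

Thus (ii) holds with $c=\log2/(4C_0+4)$. □

The next proof uses three facts from [14], where the degree of a complex algebraic set is the sum of the degrees of its irreducible components. The common zero set of $l$ polynomials of degree at most $d\ge1$ has degree at most $d^l$. Passing to the closure of a linear image does not increase the degree. A proper algebraic subset of degree $D$ lies in the zero set of a nonzero polynomial of degree at most $D$.

LEMMA 2.2. *For every output $e_k$, there are a constant $C\ge2$, depending only on its format, and nonzero polynomials $R_k$ of degree at most $C^{k+1}$, with the following property. If $p\in\mathbb R^m$ and $R_k$ has no zero in $B(p,\rho)$, then $e_k$ extends to $B(p,\rho)$ and*

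$$\|e_k\|\le2\|e_k(p)\|\quad\text{on }B(p,\rho/C^{k+1}).$$

*Proof.* List the coordinates of $z_0,\dots,z_k,e_k$ as $y_1,\dots,y_K$, where $K=\mathcal O(k+1)$. Each $y_j$ is obtained by applying one of finitely many semialgebraic functions to $p$ and some earlier coordinates. Membership in the graph of this function is decided by the signs of a finite family $\mathcal G_j$ of real polynomials in $(p,y_1,\dots,y_j)$. Enlarge $\mathcal G_j$ so that it is closed under $\partial/\partial y_j$. Let $d\ge2$ bound the sizes of these families and the degrees of their members. It depends only on the format.

At every point of the $j$th graph, some $P_j\in\mathcal G_j$ satisfies

$$P_j=0,\qquad \partial P_j/\partial y_j\ne0.\tag{2.1}$$

Otherwise, each member of $\mathcal G_j$ vanishing at that point would have all its $y_j$-derivatives equal to zero there, and would vanish on the whole line in the $y_j$ direction. All signs would then be constant on a short segment of this line. This is impossible, since the graph meets the line only once.

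Consider any selection $\pi=(P_1,\dots,P_K)\in\mathcal G_1\times\dots\times\mathcal G_K$ and any polynomial

$$G\in\mathcal G_1\cup\dots\cup\mathcal G_K\cup\{y_1,\dots,y_K\}.$$

Let $\mathcal V_{\pi,G}$ be the union of the $m$-dimensional irreducible components of

$$\{(p,y,u)\in\mathbb C^{m+K+1}:\ P_1=\dots=P_K=0,\ u=G(p,y)\}.\tag{2.2}$$

Its projection to the $(p,u)$-space has dimension at most $m$. By the facts just recalled, the projection lies in the zero set of a nonzero polynomial $Q_{\pi,G}$ of degree at most $d^{K+1}$. Apply Lemma 2.1 to every $Q_{\pi,G}$, and let $R_k$ be the product of the resulting polynomials. Then

$$\deg R_k\le d^K\cdot(d+1)K\cdot4d^{2K+2}\le C^{k+1}$$

for a suitable $C$.

Now let $p$ and $\rho$ be as in the statement. Choose $\pi$ so that (2.1) holds at $(p,y(p))$ for all $j$. The Jacobian of $\pi$ with respect to $y$ is triangular and nonsingular there. The implicit function theorem gives a holomorphic solution germ $\tilde y$ with $\tilde y(p)=y(p)$, which is real at real points. Near the corresponding point, the set (2.2) is an $m$-dimensional manifold, so it coincides locally with $\mathcal V_{\pi,G}$. Hence every germ $G(\cdot,\tilde y)$ is a root of $Q_{\pi,G}$.

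Lemma 2.1(i) with $G=y_j$ continues $\tilde y$ to $B(p,\rho)$. By the identity theorem, $\tilde y$ is real on the cube $B(p,\rho)\cap\mathbb R^m$. The same lemma shows that $G(\cdot,\tilde y)$ has constant sign on this cube for every $G\in\mathcal G_j$. Thus $\tilde y$ stays on all the graphs, and induction on $j$ gives $\tilde y_j=y_j$ throughout the cube.

Finally, apply Lemma 2.1(ii) to the coordinates of $e_k$, and enlarge $C$ so that $C^{k+1}\ge d^{K+1}/c$. □

LEMMA 2.3. *Let $R$ be a nonzero polynomial on $\mathbb C^m$ of degree at most $D$, where $D\ge1$, and put*

$$T(R,\rho)=\{p\in\mathbb R^m:\ R\text{ has a zero in }B(p,\rho)\}.$$

*For every unit cube $\mathcal I$ and $0<\rho\le1$, the set $T(R,\rho)\cap\mathcal I$ can be covered by at most $C_mD^{m+2}\rho^{1-m}$ cubes of side $2\rho$, where $C_m$ depends only on $m$.*

*Proof.* We first bound the volume, for any $\rho>0$. Put $\lambda=1/(2m\rho)$. Suppose that $R(p)\neq0$ and that $|\partial_i\partial^\beta R(p)|\le\lambda|\partial^\beta R(p)|$ for all $i$ and $\beta$. Then $|\partial^\alpha R(p)|\le\lambda^{|\alpha|}|R(p)|$, and Taylor's formula gives

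$$|R-R(p)|\le(e^{1/2}-1)|R(p)|<|R(p)|\quad\text{on }B(p,\rho).$$

Hence almost every $p\in T(R,\rho)$ satisfies $|\partial_iS(p)|>\lambda|S(p)|$ for some $i$ and one of the at most $(D+1)^m$ nonzero polynomials $S=\partial^\beta R$.

On a line parallel to the $i$th axis on which $S$ is not constant, $S'/S=\sum_j(t-t_j)^{-1}$, with at most $D$ complex roots $t_j$. The inequality $|S'|>\lambda|S|$ therefore confines $t$ to within $D/\lambda$ of a root. Such $t$ form a set of length at most $4mD^2\rho$. By Fubini's theorem,

$$\mathrm{vol}\,(T(R,\rho)\cap\mathcal I)\le4m^2(D+1)^mD^2\rho.\tag{2.3}$$

Now let $\rho\le1$, and choose a maximal $\rho$-separated subset of $T(R,\rho)\cap\mathcal I$ in the maximum norm. The open cubes of side $\rho$ centered at its points are disjoint. They lie in $T(R,2\rho)$ and in a cube of side $2$. By (2.3), there are at most $C_mD^{m+2}\rho^{1-m}$ of them. The concentric cubes of side $2\rho$ form the required cover. □

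These lemmas combine to give the basic estimate of the paper.

THEOREM 2.4. *Let $e_k$ be an output of a semialgebraic iteration. There is a set $\mathcal E\subset\mathbb R^m$ of Hausdorff dimension at most $m-1$ such that every $p\notin\mathcal E$ has a constant $A\ge2$ with the following property. For every $k\ge0$, the function $e_k$ extends to $B(p,A^{-k-1})$ and is bounded there by $2\|e_k(p)\|$. In particular,*

$$\|\partial^\alpha e_k(p)\|\le2\,\alpha!\,\big(A^{k+1}\big)^{|\alpha|}\,\|e_k(p)\|\qquad\text{for all }k\text{ and }\alpha.\tag{2.4}$$

*Moreover, there is a constant $A_0$, depending only on the format, such that for $0<\eta\le1$, inequality (2.4) holds with $A_0^{k+1}/\eta$ in place of $A^{k+1}$ on each unit cube, apart from a subset of volume at most $\eta$.*

*Proof.* With $C$ and $R_k$ from Lemma 2.2, define

$$\mathcal E=\bigcap_{L\ge2}\ \bigcup_{k\ge0}T(R_k,L^{-k-1}).$$

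Fix a unit cube $\mathcal I$ and $\varepsilon>0$. For each $L$, Lemma 2.3 covers $\mathcal E\cap\mathcal I$ by cubes of side at most $2/L$. The sum of the $(m-1+\varepsilon)$th powers of their sides is at most a constant times

$$\sum_{k\ge0}\big(C^{m+2}L^{-\varepsilon}\big)^{k+1}.$$

This tends to zero as $L\to\infty$, so $\mathcal E$ has dimension at most $m-1$.

If $p\notin\mathcal E$, there is an $L$ such that, for every $k$, the polynomial $R_k$ has no zero in $B(p,L^{-k-1})$. Lemma 2.2 gives the first assertion with $A=LC$, and Cauchy's inequalities give (2.4).

For the last assertion, remove the sets $T(R_k,\eta L^{-k-1})$ from $\mathcal I$. The total volume removed is at most $2^mC_m\eta\sum_k(C^{m+2}/L)^{k+1}$. This is at most $\eta$ for some $L$ that depends only on the format. Take $A_0=LC$. □

We can now prove the main result of this section.

THEOREM 2.5. *Let $x_k$ be an output of a semialgebraic iteration, and let $\Omega$ be the set of parameters $p$ at which $x_k(p)$ converges R-superlinearly, with limit $x_\infty(p)$. There is a set $\mathcal E$ of Hausdorff dimension at most $m-1$ such that the following statements hold.*

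(a) *If $p\in\Omega\setminus\mathcal E$, then each $x_k$ is analytic near $p$, and every sequence $\partial^\alpha x_k(p)$ converges R-superlinearly to a limit $J_\alpha(p)$. If $x_k(p)$ has R-order at least $\kappa>1$, so does $\partial^\alpha x_k(p)$.*

(b) *Given a semialgebraic map $\psi$, the set $\mathcal E$ can be chosen so that, at every $p\in\Omega\setminus\mathcal E$ with $x_\infty(p)=\psi(p)$, the map $\psi$ is analytic and $J_\alpha(p)=\partial^\alpha\psi(p)$ for all $\alpha$.*

(c) *If $x_\infty$ agrees on a set $\Omega'\subset\Omega$ with an arbitrary map $\psi$ of class $C^r$ on a neighborhood of $\Omega'$, then $J_\alpha=\partial^\alpha\psi$ almost everywhere on $\Omega'$ for $|\alpha|\le r$.*

*Proof.* Put $g_0=x_0$ and $g_k=x_k-x_{k-1}$. After the state is enlarged, $g_k$ is an output. Let $\mathcal E$ be its exceptional set from Theorem 2.4, and write $\epsilon_k=\|x_k(p)-x_\infty(p)\|$. For $p\in\Omega\setminus\mathcal E$,

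$$\sum_{j>k}\|\partial^\alpha g_j(p)\|\le2\,\alpha!\sum_{j>k}A^{(j+1)|\alpha|}(\epsilon_j+\epsilon_{j-1}).$$

R-superlinear convergence to zero and R-order are preserved under shifting the index, multiplying by a geometric sequence, and summing tails. This proves (a). For (b), add to $\mathcal E$ the exceptional set of the output $x_k-\psi$, and apply (2.4) to that output.

For (c), fix integers $A\ge2$ and $M\ge1$, and put $\rho_k=A^{-k-1}$. Let $\Omega_{A,M}$ consist of those $p\in\Omega\setminus\mathcal E$ at which the first assertion of Theorem 2.4 holds for $g_k$ with this $A$, and $\|g_k(p)\|\le M\rho_k^{r+2}$ for all $k$. These countably many sets cover $\Omega\setminus\mathcal E$.

Take $p,p'\in\Omega_{A,M}$, and set $t=\|p'-p\|_\infty/\rho_k$. By Cauchy's inequality on the complex line through $p$ and $p'$, the degree-$i$ Taylor term of $g_k$ at $p$, evaluated at $p'$, has norm at most $2M\rho_k^{r+2}t^i$. The remainder after degree $r$ is therefore at most

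$$C_rM\rho_k^{r+2}t^{r+1}=C_rM\rho_k\|p'-p\|_\infty^{r+1},$$

where $C_r$ depends only on $r$. For $t\le1/2$, this follows by summing the terms of degree above $r$. For $t>1/2$, it follows by bounding $g_k(p')$ and the terms of degree at most $r$ separately. Summation over $k$ yields

$$\Big\|x_\infty(p')-\sum_{|\alpha|\le r}\frac{J_\alpha(p)}{\alpha!}(p'-p)^\alpha\Big\|\le C_rM\|p'-p\|_\infty^{r+1}.\tag{2.5}$$

Almost every $p\in\Omega'\cap\Omega_{A,M}$ is a point of outer density one of this set. Along the set, the polynomial in (2.5) and the Taylor polynomial of $\psi$ at $p$ differ by $o(\|p'-p\|^r)$. They must be equal. Otherwise, the lowest nonzero homogeneous part of their difference would contradict this estimate on an open cone with vertex $p$. □

The proof of Lemma 2.2 also shows that, if all intermediate quantities of a program are stored in the state, each of its sign tests has a constant outcome near a nonexceptional parameter. Automatic differentiation then returns the derivatives considered here, provided that each executed elementary operation is smooth at its arguments.

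## 3. The predictor-corrector algorithm.

In this section, we recall the algorithm of [17] and prove that its derivatives converge R-quadratically. Sections 3 and 4 use the following uniform version of Hypothesis 2.1 of [15].

*Hypothesis* H. There is an $\omega\ge1$ such that, for every $p\in\mathcal P$, some $Z^*=(X^*,Y^*)\in\mathrm{Sol}(p)$ satisfies $X^*\preceq\omega I$ and $Y^*\preceq\omega I$.

We start from $Z^0=(I,I)$. Any other positive multiple of this pair reduces to it by scaling. Suppressing $p$, define

$$\mathcal F_\theta=\{Z:\ \mathcal AZ-b=\theta(\mathcal AZ^0-b)\},\qquad0\le\theta\le1.$$

The AHO direction $\Delta(Z,\theta)=(dX,dY)$ at $Z=(X,Y)$ is determined by

$$H(X\,dY+dX\,Y)=\theta I-H(XY),\qquad Z+\Delta(Z,\theta)\in\mathcal F_\theta.\tag{3.1}$$

Fix $\zeta\ge1/\sqrt n$, and put

$$\mathcal N(\gamma,\theta)=\{(X,Y)\in\mathcal S_+\times\mathcal S_+:\ H(XY)\succeq(1-\gamma)\theta I,\ X\bullet Y\le n(1+\zeta\gamma)\theta\}.$$

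The following is Algorithm 2.1′ of [17] with zero tolerance. We omit its stopping tests that detect a violation of Hypothesis H.

ALGORITHM PC.

*Step* 0. Fix $\gamma\in(0,1)$. Set $\theta_0=1$, $\gamma_0=0$, and $k=0$.

*Step* 1 (predictor). Let $\Delta=(dX,dY)=\Delta(Z^k,0)$ and $\delta=\|dX\|\,\|dY\|/\theta_k$. Select $t$ with

$$\frac2{1+\sqrt{1+4\delta/(\gamma-\gamma_k)}}\le t\le1$$

such that $Z^k+s\Delta\in\mathcal N(\gamma,(1-s)\theta_k)$ for $0\le s\le t$. Set $Z_c=Z^k+t\Delta$ and $\theta_{k+1}=(1-t)\theta_k$. If $\theta_{k+1}=0$, then $Z_c$ is a solution, and we put $Z^j=Z_c$ and $\theta_j=0$ for all $j>k$.

*Step* 2 (corrector). Let $\Delta=(dX,dY)=\Delta(Z_c,\theta_{k+1})$ and $\delta=\|dX\,dY\|/\theta_{k+1}$. Put $\check\gamma=\delta$ if $2\delta<\gamma$, and $\check\gamma=\gamma(1-\gamma/(4\delta))$ otherwise. Select $t\in[0,1]$ and $\gamma_{k+1}\in[0,\check\gamma]$ such that

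$$Z^{k+1}=Z_c+t\Delta\in\mathcal N(\gamma_{k+1},\theta_{k+1}).$$

Increase $k$ by one and return to Step 1.

We require the selections to be semialgebraic functions of $(p,Z^k,\theta_k,\gamma_k)$. Both the shortest and the longest admissible predictor steps qualify. So does the corrector choice $t=\min\{1,\gamma/(2\delta)\}$, $\gamma_{k+1}=\check\gamma$ of [17]. Algorithm PC is then a semialgebraic iteration.

The next statement collects the global convergence result in section 3 of [17], Theorem 3.6 of [17], and Lemmas 5.3 and 5.5 of [15], which are recalled in (3.5)–(3.6) of [17].

PROPOSITION 3.1 ([15, 17]). *Under Hypothesis H, Algorithm PC is well defined and $\theta_k\to0$. Suppose also that strict complementarity holds at $p$ and that all $\theta_k$ are positive. Then $\theta_{k+1}=\mathcal O(\theta_k^2)$. In a suitably ordered orthonormal basis that diagonalizes a strictly complementary solution,*

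$$X^k=\begin{pmatrix}X_B^k&\mathcal O(\theta_k)\\ \mathcal O(\theta_k)&\mathcal O(\theta_k)\end{pmatrix},\qquad Y^k=\begin{pmatrix}\mathcal O(\theta_k)&\mathcal O(\theta_k)\\ \mathcal O(\theta_k)&Y_N^k\end{pmatrix},$$

*where $X_B^k$ and $Y_N^k$ are bounded and uniformly positive definite.*

Let $\Pi^k(p)$ be the Euclidean projection of $Z^k(p)$ onto $\mathrm{Sol}(p)$. Each map $\Pi^k$ is a selection of exact solutions.

LEMMA 3.2. *If Hypothesis H holds and strict complementarity holds at $p$, then $\|Z^k(p)-\Pi^k(p)\|=\mathcal O(\theta_k)$.*

*Proof.* The claim is clear if some $\theta_k$ vanishes. Otherwise, let $\mathcal W$ be the nonempty affine space of pairs in $\mathcal F(p)$ whose blocks other than $X_B$ and $Y_N$ are zero. By Proposition 3.1 and the inclusion $Z^k\in\mathcal F_{\theta_k}$, the iterate violates the linear equations of $\mathcal W$ by $\mathcal O(\theta_k)$. Its distance from $\mathcal W$ is therefore $\mathcal O(\theta_k)$. For large $k$, the nearest point of $\mathcal W$ has $X_B\succ0$ and $Y_N\succ0$, so it is a solution. □

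THEOREM 3.3. *Assume Hypothesis H, and run Algorithm PC with semialgebraic selections. Let $\ell(p,Z)$ be semialgebraic, locally Lipschitz in $Z$, and constant on each $\mathrm{Sol}(p)$, with value $\psi(p)$. Put $\ell_k(p)=\ell(p,Z^k(p))$.*

*There is a set $\mathcal E$ of Hausdorff dimension at most $m-1$ with the following property. If strict complementarity holds at $p\in\mathcal P\setminus\mathcal E$, then each of $Z^k$, $\Pi^k$, $\ell_k$, and $\psi$ is analytic near $p$, and there are constants $M$ and $A$ such that, for all $k$ and $\alpha$,*

$$\|\partial^\alpha Z^k(p)-\partial^\alpha\Pi^k(p)\|+\|\partial^\alpha\ell_k(p)-\partial^\alpha\psi(p)\|\le M\alpha!\,A^{(k+1)|\alpha|}\theta_k(p).\tag{3.2}$$

*For each $\alpha$, the left-hand side is $\mathcal O(\exp(-c\,2^k))$, with $c>0$ independent of $\alpha$.*

*Proof.* Projection onto $\mathrm{Sol}(p)$ is semialgebraic in $(p,Z)$, and hence $\psi=\ell(\cdot,\Pi^0)$ is semialgebraic. Thus $Z^k$, $Z^k-\Pi^k$, $\psi$, and $\ell_k-\psi$ are outputs. Let $\mathcal E$ be the union of their exceptional sets from Theorem 2.4. This gives the analyticity assertions.

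The iterates at $p$ are bounded, so Lemma 3.2 and the Lipschitz property give

$$\ell_k(p)-\psi(p)=\ell(p,Z^k(p))-\ell(p,\Pi^k(p))=\mathcal O(\theta_k).$$

Now (3.2) follows from (2.4) and Lemma 3.2. By Proposition 3.1, $\theta_k=\mathcal O(\exp(-2c\,2^k))$ for some $c>0$, which gives the last assertion. □

For example, if all solutions have the same $X$, we may take $\ell=X$, however large the set of matrices $Y$ is. For a semidefinite program, $\ell$ may also be the objective function. The bound (3.2) at iteration $k+1$ is eventually at most $\theta_k$. In this sense, derivatives of any fixed order lag behind the complementarity gap by at most one iteration.

Theorem 3.3 does not assert that the components of $Z^k$ left undetermined by the problem converge, and it says nothing when strict complementarity fails.

## 4. A short-step algorithm without strict complementarity.

In this section, we remove both of these restrictions for a different algorithm. It converges only linearly, so Theorem 2.5 does not apply. Short-step AHO methods were shown to be polynomial by Monteiro [19]. We give a direct analysis in coordinates suited to differentiation.

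ALGORITHM SS. Let $\nu=12n\omega$, or let $\nu=\sqrt n$ if $Z^0\in\mathcal F(p)$ for every $p$. Put $\sigma=(1+1/(12\nu))^{-1}$ and $\theta_k=\sigma^k$, and iterate

$$Z^{k+1}=Z^k+\Delta(Z^k,\theta_{k+1}).$$

For $0<\theta\le1$, the monotone affine space $\mathcal F_\theta$ contains the positive definite pair $\theta Z^0+(1-\theta)Z^*$. By [16], it therefore contains exactly one positive definite pair $Z_\theta=(X_\theta,Y_\theta)$ with $X_\theta Y_\theta=\theta I$. Define the *$\theta$-coordinates* $w=(U,V)$ of a pair $(X,Y)$ by

$$X=X_\theta^{1/2}(I+U)X_\theta^{1/2},\qquad Y=Y_\theta^{1/2}(I+V)Y_\theta^{1/2}.\tag{4.1}$$

In these coordinates, $\mathcal F_\theta$ is a linear space $\mathcal L_\theta$ of dimension $n(n+1)/2$ on which $U\bullet V\ge0$. Consequently,

$$\|(U,V)\|\le\|U+V\|\quad\text{on }\mathcal L_\theta,\tag{4.2}$$

and $(U,V)\mapsto U+V$ is a bijection from $\mathcal L_\theta$ to $\mathcal S$.

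The norm bound in the next lemma is a variant of an estimate of Monteiro and Tsuchiya, recalled as Lemma 3.2 of [17].

LEMMA 4.1. *There is a linear map $\mathcal K_\theta:\mathbb R^{n\times n}\to\mathcal L_\theta$, semialgebraic in $(p,\theta)$ and with $\|\mathcal K_\theta\|\le\sqrt2$, such that (3.1) is equivalent to*

$$(U^+,V^+)=\mathcal K_\theta(UV-U^+V-UV^+).\tag{4.3}$$

*Here $(U,V)$ and $(U^+,V^+)$ are the $\theta$-coordinates of $Z$ and $Z+(dX,dY)$.*

*Proof.* Put $W=X_\theta^{1/2}$ and $M=UV-U^+V-UV^+$. Since $Y_\theta^{1/2}=\sqrt\theta\,W^{-1}$, the first equation of (3.1) becomes

$$H\big(W(U^++V^+)W^{-1}\big)=H(WMW^{-1}).$$

In an orthonormal eigenbasis of $X_\theta$, with eigenvalues $x_i$, this reads

$$(U^++V^+)_{ij}=\frac{x_iM_{ij}+x_jM_{ji}}{x_i+x_j}.$$

The right-hand side defines a linear map $\mathbb R^{n\times n}\to\mathcal S$ of norm at most $\sqrt2$. Compose it with the inverse of the bijection $\mathcal L_\theta\to\mathcal S$, which has norm at most one by (4.2). The result is semialgebraic in $(p,\theta)$ by the Tarski–Seidenberg theorem. □

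Taking $U=V=0$ shows that the Newton system is nonsingular at $Z_\theta$. By the implicit function theorem, $Z_\theta$ is continuous in $\theta$.

LEMMA 4.2. *Under Hypothesis H, $\mathrm{tr}(X_\theta+Y_\theta)\le3n\omega$. The change from $\theta$-coordinates to $\sigma\theta$-coordinates is an affine map $w\mapsto a_\theta+\mathcal T_\theta w$ with $\|a_\theta\|\le1/10$ and $\|\mathcal T_\theta\|\le11/10$.*

*Proof.* Let $S=X_\theta\bullet Y^*+X^*\bullet Y_\theta$. Monotonicity, applied to $Z_\theta$ and $\theta Z^0+(1-\theta)Z^*$, gives

$$\theta\,\mathrm{tr}(X_\theta+Y_\theta)+(1-\theta)S\le n\theta\big(1+\theta+2\omega(1-\theta)\big)\le3n\theta\big(\theta+\omega(1-\theta)\big).$$

The trace bound follows. Since $S\le\omega\,\mathrm{tr}(X_\theta+Y_\theta)$, the left-hand side is at least $S(\theta+\omega(1-\theta))/\omega$. Hence $S\le3n\omega\theta$. The $\theta$-coordinates of $Z^*$ have the form $w^*=(P-I,Q-I)$, where $P,Q\succeq0$ and $\mathrm{tr}(P+Q)=S/\theta$. For every $\theta$, we thus have

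$$\|w^*\|\le(3+\sqrt2)n\omega.\tag{4.4}$$

Let $0\le h\le1/(12\nu)$ and $\theta'=\theta/(1+h)$. Let $a=(U,V)$ and $w^*$ now denote the $\theta'$-coordinates of $Z_\theta$ and $Z^*$. From $(I+U)(I+V)=(1+h)I$, we obtain

$$\|U+V\|\le h\sqrt n+\|a\|^2/2.$$

If $Z^0\in\mathcal F(p)$, then $a\in\mathcal L_{\theta'}$, and (4.2) gives $\|a\|\le\|U+V\|$. In general, $(Z_\theta+hZ^*)/(1+h)\in\mathcal F_{\theta'}$, so $a+hw^*\in\mathcal L_{\theta'}$. Then (4.2) gives

$$\|a\|\le\|U+V\|+(1+\sqrt2)h\|w^*\|.$$

In view of (4.4), either choice of $\nu$ leads to

$$\|a\|\le\nu h+\|a\|^2/2\le1/12+\|a\|^2/2.$$

This excludes the value $\|a\|=1/10$. As $a$ is continuous in $h$ and vanishes at $h=0$, we have $\|a\|<1/10$ throughout the range. The endpoint $h=1/(12\nu)$ gives the bound on $a_\theta$.

On the first matrix of a pair, $\mathcal T_\theta$ acts by congruence with $T=X_{\sigma\theta}^{-1/2}X_\theta^{1/2}$. The matrix $TT^T-I$ is the first component of $a_\theta$, so this congruence has norm at most $11/10$. The same argument applies to the second matrix. □

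The next lemma allows complex data. Its pairs consist of complex symmetric matrices.

LEMMA 4.3. *Suppose that $\|a\|\le0.11$, $\|\mathcal T\|\le1.11$, and $\|\mathcal K\|\le3/2$. For $\|w\|\le1/20$, put $(U,V)=a+\mathcal Tw$. Then (4.3), with $\mathcal K$ in place of $\mathcal K_\theta$, has a unique solution $w^+=(U^+,V^+)$. It is holomorphic in $(a,\mathcal T,\mathcal K,w)$, satisfies $\|w^+\|\le1/36$, and is Lipschitz in $w$ with constant $1/2$.*

*Proof.* We have $\|(U,V)\|\le1/6$, and

$$\|U^+V+UV^+\|\le\|(U,V)\|\,\|w^+\|.$$

The linear operator $w^+\mapsto w^++\mathcal K(U^+V+UV^+)$ is therefore within $1/4$ of the identity, and its inverse has norm at most $4/3$. This gives uniqueness and holomorphic dependence. Since $\|UV\|\le1/72$, it also gives $\|w^+\|\le1/36$.

Differentiating (4.3) in a direction $\dot w$, with $(\dot U,\dot V)=\mathcal T\dot w$, we find

$$\dot w^++\mathcal K(\dot U^+V+U\dot V^+)=\mathcal K\big(\dot U(V-V^+)+(U-U^+)\dot V\big).$$

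Hence $\|\dot w^+\|\le\frac43\cdot\frac32\cdot\frac7{36}\cdot1.11\,\|\dot w\|\le\frac12\|\dot w\|$. □

The last lemma is a form of Puiseux's theorem with parameters [20]. We include its short proof.

LEMMA 4.4. *Let $f:\mathcal P\times(0,1]\to\mathbb R$ be bounded and semialgebraic. There are an integer $q\ge1$ and a nonzero real polynomial $R$ such that, if $p_0\in\mathcal P$ and $R(p_0)\ne0$, then $f(p,s^q)$ agrees, for real $p$ near $p_0$ and small $s>0$, with a function holomorphic near $(p_0,0)$.*

*Proof.* The graph of $f$ lies in the zero set of a nonzero squarefree real polynomial $Q(p,\theta,u)$. Choose a nonzero real polynomial that vanishes at the discontinuities of $f$ and is divisible by the leading coefficient and the discriminant of $Q$ in $u$. Write it as $\theta^jD(p,\theta)$, where $R=D(\cdot,0)$ is not identically zero.

If $R(p_0)\ne0$, the roots of $Q$ form an unbranched covering of the product of a small polydisc about $p_0$ and a small punctured disc about $\theta=0$. They become single-valued after the substitution $\theta=s^q$ with $q=(\deg_uQ)!$. By continuity, $f(p,s^q)$ equals one of them for real $p$ and $s>0$.

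The leading coefficient of $Q$ is a power of $\theta$ times a function without zeros near $(p_0,0)$. This root therefore has at most a pole along $s=0$. Its negative Laurent coefficients are holomorphic in $p$. They vanish at real $p$ because $f$ is bounded, and so they vanish identically. □

THEOREM 4.5. *Assume Hypothesis H. For every $p\in\mathcal P$, Algorithm SS is well defined, and its iterates satisfy*

$$Z^k\in\mathcal F_{\theta_k},\qquad X^k\succ0,\qquad Y^k\succ0,\qquad X^k\bullet Y^k\le2n\theta_k.$$

*They converge to some $Z^\infty(p)\in\mathrm{Sol}(p)$, and $\theta_k\le\epsilon$ after $\mathcal O(\nu\log(1/\epsilon))$ iterations.*

*There are a nonzero real polynomial $R$ and an integer $q\ge1$ with the following property. If $p_0\in\mathcal P$ and $R(p_0)\neq0$, then $Z^\infty$ and all $Z^k$ extend to a common polydisc $B(p_0,\rho)$, on which $\|Z^k-Z^\infty\|\le M\theta_k^{1/q}$ for some constant $M$. In particular,*

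$$\|\partial^\alpha Z^k(p_0)-\partial^\alpha Z^\infty(p_0)\|\le M\alpha!\,\rho^{-|\alpha|}\theta_k^{1/q}\qquad\text{for all }k\text{ and }\alpha.\tag{4.5}$$

*Finally, $\mathcal P$ has a finite partition into analytic semialgebraic manifolds, on each of which the restrictions of $Z^k$ converge to that of $Z^\infty$ locally uniformly with all derivatives.*

*Proof.* Let $w_k$ be the $\theta_k$-coordinates of $Z^k$, so that $w_0=0$. Lemmas 4.1–4.3 show inductively that the Newton systems are nonsingular and that $\|w_k\|\le1/36$. By (4.1), this gives positivity and the gap bound. The iteration count follows from $\theta_k=\sigma^k$.

The entries of $a_\theta$, $\mathcal T_\theta$, $\mathcal K_{\sigma\theta}$, $X_\theta^{1/2}$, and $Y_\theta^{1/2}$ are bounded semialgebraic functions of $(p,\theta)$. Apply Lemma 4.4 to each entry. Let $q$ be a common multiple of the resulting integers. Let $R$ be the product of the resulting polynomials and a nonzero polynomial off whose zero set $\mathcal A$ and $b$ are analytic.

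Suppose that $R(p_0)\ne0$. After the substitution $\theta=s^q$, all five objects are holomorphic near $(p_0,0)$. Complexification preserves the norm of a real operator between Euclidean spaces. By continuity, the bounds required in Lemma 4.3 therefore hold on a small closed polydisc about $(p_0,0)$. On that polydisc, the lemma defines a holomorphic map $w^+=\Psi(p,s,w)$. It maps the ball $\|w\|\le1/20$ into itself, contracts it by the factor $1/2$, and is uniformly Lipschitz in $s$.

Choose $k_0$ so that $s_k=\theta_k^{1/q}$ lies in the interior of this range of $s$ for all $k\ge k_0$. The finitely many maps $Z^0,\dots,Z^{k_0}$ are analytic near $p_0$, since they are obtained from nonsingular linear systems with analytic data. Hence $w_{k_0}$ is analytic there too. Choose $\rho$ so small that these maps extend boundedly to $B(p_0,\rho)$, with $\|w_{k_0}\|\le1/20$. The recursion

$$w_{k+1}(p)=\Psi(p,s_k,w_k(p)),\qquad k\ge k_0,$$

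then extends every later $w_k$ to the same polydisc.

Let $w_\infty(p)$ be the fixed point of $\Psi(p,0,\cdot)$ in the ball. Uniformly on $B(p_0,\rho)$,

$$\|w_{k+1}-w_\infty\|\le\tfrac12\|w_k-w_\infty\|+\mathcal O(s_k).$$

Since $s_{k+1}/s_k=\sigma^{1/q}>1/2$, it follows that $\|w_k-w_\infty\|=\mathcal O(s_k)$ uniformly. The square roots in (4.1) also converge uniformly at this rate. Therefore $Z^k$ converges at this rate to a holomorphic limit $Z^\infty$, which solves (1.1) at real $p$. Cauchy's inequalities give (4.5).

Convergence at an arbitrary $p\in\mathcal P$ follows by applying this argument to the constant family $\mathcal F(p)$. For the last assertion, partition $\{p\in\mathcal P:R(p)=0\}$ into finitely many manifolds, each the image of an open cube of dimension below $m$ under an analytic semialgebraic diffeomorphism [5, Proposition 2.9.10]. Apply the theorem to the families parametrized by these cubes, and use induction on $m$. □

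## 5. Three examples.

In this section, we show that superlinear convergence cannot be replaced by a linear rate in Theorem 2.5, and that exceptional parameters occur in Theorems 2.5 and 4.5. In all three examples, $p\in(-1,1)$.

*Example* 5.1 (no linear rate suffices). Given $\beta\in(0,1)$, choose an integer $d>1/\beta$, and let $T_d$ be the Chebyshev polynomial of degree $d$. Set

$$u_0=p,\quad v_0=1,\qquad u_{k+1}=T_d(u_k),\quad v_{k+1}=\beta v_k,\qquad x_k=u_kv_k.$$

Then $|x_k|\le\beta^k$. For $p=\cos\phi$, however,

$$x_k'(p)=(\beta d)^k\,\frac{\sin(d^k\phi)}{\sin\phi}.$$

This is unbounded unless $\sin(d^k\phi)\to0$. A small distance to $\pi\mathbb Z$ is multiplied by $d$ at the next step, so that limit requires $d^k\phi\in\pi\mathbb Z$ for some $k$. The derivatives thus diverge for all but countably many $p$.

*Example* 5.2 (the exceptional set can be residual). Set

$$u_0=p,\quad v_0=\tfrac12,\qquad u_{k+1}=2u_k^2-1,\quad v_{k+1}=v_k^2,\qquad x_k=\frac{u_kv_k^3}{u_k^2+v_k^4}.$$

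Here $|x_k|\le v_k/2$, so $x_k\to0$ uniformly and R-quadratically. At a zero of $u_k=T_{2^k}(p)$, we have $|x_k'|=|u_k'|/v_k\ge2^k$, and these zeros become dense as $k$ grows. Each set $\bigcup_k\{|x_k'|>M\}$ is therefore open and dense. By Baire's theorem, the derivatives are unbounded on a dense $G_\delta$ set. By Theorem 2.5, this set has Hausdorff dimension zero.

*Example* 5.3 (a wrong limit at an exceptional parameter). Let $n=3$, and define $\mathcal F(p)$ by

$$X_{12}=p,\quad X_{22}+X_{33}=1,\qquad Y_{11}=1,\quad Y_{22}=Y_{33},\quad Y_{13}=Y_{23}=0.$$

Every direction $(U,V)$ of this affine space satisfies $U\bullet V=0$. One solution is

$$X^*=\begin{pmatrix}p^2&p&0\\p&1&0\\0&0&0\end{pmatrix},\qquad Y^*=\begin{pmatrix}1&-p&0\\-p&p^2&0\\0&0&p^2\end{pmatrix},$$

so Hypothesis H holds with $\omega=2$. By monotonicity, every solution has $X^*\bullet Y=0$, which forces $Y=Y^*$. Thus $Y$ is unique and polynomial in $p$. The displayed pair is strictly complementary for $p\ne0$. At $p=0$, strict complementarity holds with $X=\mathrm{diag}(0,\frac12,\frac12)$.

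Apply Algorithm SS. Uniqueness of the Newton steps and invariance under conjugation by $\mathrm{diag}(1,1,-1)$ make the iterates block diagonal. At $p=0$, the additional sign symmetry makes them diagonal, and the symmetry of the diagonal equations in the indices 2 and 3 gives $X_{22}^k=X_{33}^k$. Hence, at $p=0$,

$$c_k=X_{11}^k+X_{22}^k\to\tfrac12,\qquad d_k=Y_{11}^k+Y_{22}^k\to1.$$

Let $\xi_k$ be the derivative of $Y_{12}^k$ at $p=0$. Since $X_{12}^k=(1-\theta_k)p$, differentiating the $(1,2)$ entry of (3.1) gives

$$c_k\xi_{k+1}+(c_{k+1}-c_k)\xi_k=-d_k(1-\theta_{k+1})-(d_{k+1}-d_k)(1-\theta_k).$$

Therefore $\xi_{k+1}=o(1)\,\xi_k-2+o(1)$, and $\xi_k\to-2$. The true derivative of $Y_{12}^*$ is $-1$.

The discrepancy reflects the familiar dependence of second-order sensitivity on the choice of multiplier [8]. It shows that exceptional parameters remain in Theorem 4.5 even when strict complementarity holds everywhere and the component being differentiated is unique and analytic.
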